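# Fixed-to-Variable Length Resolution Coding and the Arithmetic Entropy of a Target Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform random variable with $M\le 2^m$ values is mapped to a variable length codeword that must imitate a discrete memoryless target of entropy $H$ within un-normalized informational divergence $2^{-2t}$. Tunstall coding with $M$-type quantization yields about $(m-t)/H$ symbols on average. It is shown that for every target with algebraic probabilities and for $2\log m\le t\le m$, the optimum is
$$\frac{m-t}{H}+\frac{t}{h}+O\big(\sqrt{m\log m}\big),$$
where $h$ is an explicit finite sum over the primes and embeddings of a number field. For these targets, the range $t>m$ is also solved. If some probability is transcendental and $t=\tau m$, no gain linear in $m$ can hold for all large $m$. For binary transcendental targets, it cannot even hold for infinitely many $m$. Under the restriction $M=2^m$, the first-order optimum is found in the same sense for every target and all but at most one $\tau\in(0,1)$. It can be strictly smaller than without the restriction.

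## I. Introduction

Let $P$ be a target distribution with entropy $H$. We study the following problem.

> How many symbols can be generated from a fixed amount of randomness if their divergence from $P$ must be exponentially small?

Böcherer and Amjad [1] showed that $H$ bits per symbol are necessary and sufficient for the un-normalized informational divergence to vanish. This holds whether randomness is counted in fair input bits or, following Han and Verdú [2], by the logarithm of the size $M$ of a uniform input. Their encoder maps $m$ bits to a Tunstall codebook of size $2^{m-q}$, and they bound its divergence by $O(2^{-q})$. At rate $R$, this is an exponent of $R-H$ per symbol. The later quantization bound of Böcherer and Geiger [3, Prop. 4] gives $O(2^{-2q})$ for the same codebook, and hence the exponent $2(R-H)$. We know of no better general bound for these encoders, and of no converse for the exponent.

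Other work treats variable length inputs [4], [5] or block codes [6]. Diophantine approximation has been used to study the precision of source codes [7] and the memory of exact samplers [8].

In this work, we determine the optimal exponent. It depends on the arithmetic of $P$ through a quantity $h\ge H$, which is finite exactly when all probabilities are algebraic. For Han–Verdú rates $H<R<h$, the best exponent that can be sustained for all large input sizes is
$$E=\frac{2(R-H)}{1-H/h}.\tag{1}$$
Thus the exponent $2(R-H)$ can be improved for every algebraic target, including every rational one, and for no other target.

Sec. II states the results, including those for fair input bits. Sec. III proves the converse. We construct a code in Sec. IV, show in Sec. V that it meets the converse, and give examples in Sec. VI.

Several ideas are borrowed from number theory. Explaining near-integer geometric progressions by traces and recurrences goes back to Pisot [9]. Our use of the Subspace Theorem is modeled on Mahler [10] and on Corvaja and Zannier [11]. The definition of $h$ resembles the Weil height and the entropy formula of Lind and Ward [12].

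## II. Resolution Coding at Small Divergence

### A. Target Distribution

The target $P$ is a strictly positive distribution on a finite alphabet $\mathcal Y$ with at least two letters. For a word $x$ of length $\ell(x)$, let $P(x)=\prod_iP(x_i)$. Logarithms are to base 2, $z^+=\max\{z,0\}$, and $m$ is a large integer. We define
$$\mu=\min_aP(a),\quad \gamma=-\log\max_aP(a),\quad B=\lceil 2/\gamma\rceil,\quad \rho=\sqrt{m\log m}.$$
Note that $B\ge 2/H$. Implied constants never depend on $m$, $t$, or the code.

Let $Y=Y_1Y_2\cdots$ be iid according to $P$, and write $Y^j=Y_1\cdots Y_j$. We call $Y$ *typical* if, for all $j\le Bm$ and all letters $a$, the number of occurrences of $a$ in $Y^j$ is within $\sqrt B\rho$ of $jP(a)$. By Hoeffding's inequality and the union bound, $Y$ is typical with probability $1-O(1/m)$.

### B. Encoder and Optimal Length

A *complete codebook* $\mathcal X$ is the set of leaves of a finite tree in which every inner node has all $|\mathcal Y|$ children. The tree may consist of the root alone. An encoder maps a uniform random variable on $\{1,\dots,M\}$ deterministically to a codeword $X\in\mathcal X$. The distribution $Q$ of $X$ can be any $M$-type distribution, i.e., any distribution whose probabilities are multiples of $1/M$. The divergence is
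$$\mathbb D=\sum_{x\in\mathcal X}Q(x)\log\frac{Q(x)}{P(x)}.$$
We define
$$L_{\rm hv}(m,t)=\sup\{\mathbb E[\ell(X)]: M\le 2^m,\ \mathbb D\le 2^{-2t}\},$$
$$L_{\rm bit}(m,t)=\sup\{\mathbb E[\ell(X)]: M=2^m,\ \mathbb D\le 2^{-2t}\}.$$
These correspond to the Han–Verdú resolution rate and to the resolution rate of the fixed-to-variable length encoders in [1], respectively. Clearly, $L_{\rm bit}\le L_{\rm hv}$.

### C. Arithmetic Entropy

We call $P$ *algebraic* if all $P(a)$ are algebraic numbers, and *transcendental* otherwise.

Let $P$ be algebraic. Its probabilities generate a number field $F\subset\mathbb R$ of some degree $d$. There are $d$ embeddings $\sigma\colon F\to\mathbb C$, one of which is the inclusion $\mathrm{id}$. We write $|z|_\sigma=|\sigma z|$. For a prime ideal $\mathfrak p$ of the ring of integers of $F$, we write $|z|_{\mathfrak p}=\mathrm{Nm}(\mathfrak p)^{-\operatorname{ord}_{\mathfrak p}z}$. The *product formula* states that $\prod_v|z|_v=1$ for $z\ne0$, where $v$ runs over all embeddings and all primes. Define
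$$g_{\mathfrak p}=\mathbb E\big[\log|P(Y_1)|_{\mathfrak p}\big],\qquad g_\sigma=\mathbb E\Big[\log\frac{|\sigma P(Y_1)|}{P(Y_1)}\Big].$$
Let $S$ be the finite set of primes at which some $P(a)$ has nonzero order, and let $V=S\cup\{\sigma:\sigma\neq\mathrm{id}\}$. The product formula gives
$$\sum_{v\in V}g_v=dH.\tag{2}$$
In particular, $V$ is not empty. The *arithmetic entropy* of $P$ is
$$h=\sum_{v\in V}g_v^+\ \ge\ dH.$$
For transcendental $P$, we set $h=\infty$.

*Remark 1.* For rational $P$, factor each $P(a)$ into primes and collect the exponents in $2^{-H}=\prod_aP(a)^{P(a)}$. Then $2^h$ is the denominator of the resulting product of prime powers. For $P=(\frac13,\frac23)$, we have $2^{-H}=2^{2/3}/3$ and $h=\log3$.

If $Y$ is typical, $j\le Bm$, and $x$ is $Y^j$ or one of its children, then
$$\begin{aligned}\log P(x)&=-jH+O(\rho),\\ \log|P(x)|_{\mathfrak p}&=jg_{\mathfrak p}+O(\rho),\\ \log\frac{|\sigma P(x)|}{P(x)}&=jg_\sigma+O(\rho).\end{aligned}\tag{3}$$
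The first line also holds for transcendental targets.

### D. The Optimal Length

Define
$$\Lambda_0=\frac{(m-t)^+}{H},\qquad \Lambda=\Lambda(m,t)=\Lambda_0+\frac{\big(\min\{t,\ dm-(d-1)t\}\big)^+}{h}.$$
The minimum equals $t$ when $t\le m$. For transcendental $P$, we set $\Lambda=\Lambda_0$.

**Proposition 1.**

1. *If $P$ is algebraic, then uniformly in $t\ge2\log m$,*
$$L_{\rm hv}(m,t)=\Lambda(m,t)+O\big(\sqrt{m\log m}\big).$$
2. *If $P$ is transcendental, then for every $\tau>0$,*
$$\liminf_{m\to\infty}\frac{L_{\rm hv}(m,\tau m)}{m}=\frac{(1-\tau)^+}{H}.$$
*If $P$ is also binary, the lower limit is a limit.*

For $t\le m$, substituting $R=m/\Lambda$ and $E=2t/\Lambda$ gives (1). For algebraic targets with $d>1$, the curve continues at rates $R\ge h$ as $E=2(dR-h)/(d-1)$. For rational targets, $h$ is the least asymptotic rate at which the divergence can be exactly zero, see Remark 3.

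Statement 1 also covers rates that tend to $H$. For algebraic $P$, $t\le m$, and $t/\rho\to\infty$, the least number $m-H\,\mathbb E[\ell(X)]$ of excess bits is $(1-H/h+o(1))\,t$. The bounds in [1] and [3] require about $2t$ and $t$ excess bits, respectively.

### E. Relation to Encoders with Fair Input Bits

Fix $0<\tau<1$ and let $u=(1-\tau)/H$. For algebraic $P$, define
$$b=\max_{\mathfrak p\mid2}\frac{g_{\mathfrak p}}{\log|1/2|_{\mathfrak p}}$$
and consider the following conditions.

- (A) $g_{\mathfrak p}\le0$ for all $\mathfrak p\nmid2$.
- (B) $ug_\sigma\le-\tau$ for all $\sigma\ne\mathrm{id}$.
- (C) $ub<1$.

Since $\sum_{\mathfrak p\mid2}\log|1/2|_{\mathfrak p}=d$, conditions (A) and (B) together with (2) imply $b\ge H$.

Let $Z=\{\mathfrak p\in S:\mathfrak p\nmid2,\ g_{\mathfrak p}=0\}$. Let $W$ be the Brownian motion in $\mathbb R^Z$ that starts at zero and has the covariance of $(\operatorname{ord}_{\mathfrak p}P(Y_1))_{\mathfrak p\in Z}$. Denote by $\Phi(u,r)$ the probability that all coordinates of $W$ are nonnegative throughout $[u,r]$. If $Z$ is empty, then $\Phi=1$.

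**Proposition 2.** *Let $0<\tau<1$.*

1. *Suppose that $P$ is transcendental, or that $P$ is algebraic and one of (A)–(C) fails. Then $\liminf_m L_{\rm bit}(m,\tau m)/m=u$. The lower limit is a limit if $P$ is algebraic or binary.*
2. *Suppose that $P$ is algebraic and (A)–(C) hold, with strict inequalities in (B). Then*
$$\lim_{m\to\infty}\frac{L_{\rm bit}(m,\tau m)}m=u+\int_u^{1/b}\Phi(u,r)\,dr.\tag{4}$$
*If $Z$ is empty, this equals $1/b$.*

For each target, at most one $\tau$ is left uncovered, namely a solution of $u\max_{\sigma\ne\mathrm{id}}g_\sigma=-\tau$.

We will need two properties of $\Phi$. Each coordinate of $W$ has positive variance, so its minimum over $[u',r]$ has no atom when $0<u'<r$. Therefore $\Phi(u',r)$ is continuous in $u'$. By Donsker's theorem, for any sequence $\delta_m=o(\sqrt m)$ of either sign,
$$\Pr\big[\operatorname{ord}_{\mathfrak p}P(Y^j)\ge\delta_m\text{ for all }\mathfrak p\in Z,\ u'm\le j\le rm\big]\to\Phi(u',r).\tag{5}$$

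## III. Converse

Consider a code with $M\le2^m$, $\mathbb D\le2^{-2t}$, and $t\ge2\log m$. For a node $x$, let $Q(x)$ be the probability that $X$ starts with $x$. Then $k_x=MQ(x)$ is an integer. We follow $Y$ through the tree. Let $N$ be the length of the codeword that is a prefix of $Y$, and define
$$n=\min\{N,Bm\},\qquad K_j=MP(Y^j),\qquad \eta=m2^{-t}\le1/m.$$

### A. Good Sequences

Fix an integer $s\ge1$. A node $x$ is *accurate* if $|Q(x)/P(x)-1|\le\eta$. An index $j\le n$ is *full* if $Y^jw$ is a node for every word $w$ with $\ell(w)\le s$. We call $Y$ *good* if

- $Y$ is typical,
- every node of the form $Y^jw$ with $j\le Bm$ and $\ell(w)\le s$ is accurate, and
- at most $m/\rho$ of the indices $j\le n$ are not full.

**Proposition 3.** *We have $\mathbb E[\ell(X)]\le\mathbb E[n]+O(1)$. Moreover, $Y$ is good with probability $1-O(\rho/m)$, where the constant may depend on $s$.*

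*Proof.* If $Q(x)>0$ and $\ell(x)>Bm$, then $\log\frac{Q(x)}{P(x)}\ge\gamma\ell(x)-m\ge\gamma\ell(x)/2$. Such codewords contribute to $\mathbb E[\ell(X)]$ at most
$$\frac2\gamma\sum_{x\in\mathcal X}Q(x)\Big(\log\frac{Q(x)}{P(x)}\Big)^+\le\frac2\gamma(\mathbb D+\log e),$$
where we used $Q\,(\log\frac PQ)^+\le P\log e$. By Pinsker's inequality, the expectations of $\min\{\ell,Bm\}$ under $Q$ and under $P$ differ by at most $Bm2^{-t}$. This proves the first statement.

A node that is not accurate satisfies $|\sqrt{Q(x)/P(x)}-1|>\eta/3$. The nodes of a given depth represent disjoint sets of codewords. By data processing and the Hellinger bound on the divergence, the sum of $(\sqrt{Q(x)}-\sqrt{P(x)})^2$ over these nodes is at most $\mathbb D$. Hence the inaccurate nodes of each depth have total $P$-probability at most $9\mathbb D/\eta^2\le9/m^2$. Removing up to $s$ letters from a word increases its probability by a factor of at most $\mu^{-s}$. The second condition therefore fails with probability at most $(Bm+1)(s+1)\mu^{-s}\cdot9/m^2$.

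If $j\le n$ is not full, there is a leaf fewer than $s$ steps below $Y^j$. Given such a $Y^j$, the event $j\le N<j+s$ has probability at least $\mu^s$. At most $s$ of these events occur together, so the expected number of indices that are not full is at most $s\mu^{-s}$. Markov's inequality completes the proof. ∎

On a good sequence, (3) gives
$$\log(\eta K_j)\le m-t-jH+O(\rho),\qquad j\le n.\tag{6}$$
We can therefore fix a constant $c_0$ such that $\eta K_j\le2^{-\rho}$ for all $j\in[i_0,n]$, where $i_0=\Lambda_0+c_0\rho$.

### B. Algebraic Targets

The numbers $P(w)$ span $F$ over $\mathbb Q$. Choose words $w_1,\dots,w_d$ such that the $P(w_r)$ form a basis, and take $s\ge\max_r\ell(w_r)$. Let $\omega_1,\dots,\omega_d$ be the dual basis with respect to the trace. The matrices $(\sigma P(w_r))_{r,\sigma}$ and $(\sigma\omega_r)_{\sigma,r}$ are then inverse to each other, so
$$\sum_rP(w_r)\,\sigma\omega_r=\begin{cases}1,&\sigma=\mathrm{id},\\0,&\sigma\ne\mathrm{id}.\end{cases}\tag{7}$$
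Fix a positive integer $\nu$ such that all $\nu\omega_r$ and all $\nu P(a)$ are algebraic integers. For a full index $j$, define
$$\alpha_j=\sum_{r=1}^dk_{Y^jw_r}\,\omega_r\in F.$$
The next proposition shows that beyond depth $i_0$, every code follows an exact algebraic rule.

**Proposition 4.** *Let $Y$ be good and let $m$ be large. For every full index $j$, the number $\nu\alpha_j$ is a nonzero algebraic integer, and*
$$|\alpha_j-K_j|=O(\eta K_j),\qquad|\sigma\alpha_j|=O(\eta K_j)\quad(\sigma\ne\mathrm{id}).\tag{8}$$
*Furthermore, $\alpha_j/K_j$ takes the same value at all full indices $j\in[i_0,n]$.*

*Proof.* Integrality follows from the choice of $\nu$. By accuracy, $k_{Y^jw_r}=K_jP(w_r)+O(\eta K_j)$. Together with (7), this gives (8), and in particular $\alpha_j\ne0$.

Let $j<j'$ be consecutive full indices in $[i_0,n]$ and write $Y^{j'}=Y^jy$. Then $l=\ell(y)\le m/\rho+1=o(\rho)$. The number
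$$\nu^{l+1}\big(\alpha_{j'}-P(y)\alpha_j\big)$$
is an algebraic integer. By (8) and $K_{j'}=P(y)K_j$, all its conjugates have modulus at most $2^{O(l)}\eta K_j\le2^{O(l)-\rho}<1$. Its norm is an integer of modulus less than one, so the number is zero. ∎

We now show that $n\le\Lambda+O(\rho)$ on every good sequence. If $[i_0,n]$ contains no full index, then $n\le\Lambda_0+O(\rho)$. Otherwise, let $i$ and $j$ be the first and the last full index in this interval. Then $i=\Lambda_0+O(\rho)$ and $j=n-O(\rho)$.

We bound each absolute value of $\alpha_i$ twice, once directly and once through $\alpha_i=\alpha_jP(Y^i)/P(Y^j)$. Keeping the better bound and using Prop. 4, (3), and (6), we get
$$\begin{aligned}
\log|\alpha_i|_{\mathfrak p}&\le-(j-i)g_{\mathfrak p}^++O(\rho),&&\mathfrak p\in S,\\
\log|\sigma\alpha_i|&\le m-t-iH-(j-i)g_\sigma^++O(\rho),&&\sigma\neq\mathrm{id},\\
\log|\alpha_i|&\le m-iH+O(\rho).
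\end{aligned}$$
The primes outside $S$ contribute at most $d\log\nu$ to $\sum_v\log|\alpha_i|_v$. Therefore
$$\begin{aligned}(j-i)h&\overset{(a)}\le dm-(d-1)t-d\,iH+O(\rho)\\&\overset{(b)}=\min\{t,\ dm-(d-1)t\}+O(\rho),\end{aligned}$$
where (a) is the product formula for $\alpha_i$, and (b) uses $iH=(m-t)^++O(\rho)$. Thus $n\le\Lambda+O(\rho)$.

Sequences that are not good contribute at most $Bm\cdot O(\rho/m)$ to $\mathbb E[n]$. Prop. 3 now gives the upper bound in statement 1 of Prop. 1.

### C. Transcendental Targets

We use the following theorem of Davenport and Schmidt [13], in the form given by Laurent [14].

> Let $\xi$ be real and transcendental, and let $\lambda>2/s$. For some arbitrarily large $T$, there are no integers $z_0,\dots,z_s$ with $1\le|z_0|\le T$ and $|z_0\xi^r-z_r|\le T^{-\lambda}$ for $r=1,\dots,s$.

Let $\xi=P(a)$ be transcendental, and let $t=\tau m$, $u=(1-\tau)^+/H$, and $\epsilon>0$. Fix $s>6/(\epsilon H)$. Suppose that for a large $m$,
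$$L_{\rm hv}(m,\tau m)>(u+3\epsilon)m.\tag{9}$$
By Prop. 3, some code has a good sequence with $n\ge(u+2\epsilon)m$. This sequence has a full index $i=(u+\epsilon)m+O(\rho)$, and (6) gives $\eta K_i\le2^{-\epsilon Hm/2}$. By accuracy, the integers $z_r=k_{Y^ia^r}$ satisfy
$$1\le z_0\le2^m,\qquad|z_0\xi^r-z_r|\le2\cdot2^{-\epsilon Hm/2}\quad(r\le s).$$
If (9) held for all large $m$, then taking $m=\lfloor\log T\rfloor$ would contradict the theorem with $\lambda=\epsilon H/3$. This bounds the lower limit in statement 2 of Prop. 1.

Now let $P$ be binary, and suppose only that (9) holds for infinitely many $m$. The number $\xi K_j$ equals either $K_{j+1}$ or $K_j-K_{j+1}$. By induction, $\xi^rK_i$ is an integer combination of $K_i,\dots,K_{i+r}$ whose coefficients have absolute sum at most $2^r$. By accuracy, $\xi^rK_i$ is within $2^r\eta K_i$ of an integer for $r\le n-i$. Also, $K_i\ge1/2$, because $1\le k_{Y^i}\le 2K_i$. The next proposition with $c=\epsilon H/4$ gives a contradiction, which bounds the upper limit.

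**Proposition 5.** *Let $0<\xi<1$ and $c>0$. Suppose that for infinitely many $m$, there are $K\in[\frac12,2^m]$ and integers $z_r$ with $|K\xi^r-z_r|\le2^{-cm}$ for $0\le r\le cm$. Then $\xi$ is algebraic.*

*Proof.* Let $s=\lceil4/c\rceil$ and $J=\lfloor cm\rfloor-s$. For a polynomial $\phi=\sum_r\phi_rT^r$ of degree at most $s$, write $\phi[j]=\sum_r\phi_rz_{j+r}$.

There are at least $2^{cm(s+1)/2}$ such polynomials with integer coefficients in $[0,2^{cm/2}]$. On them, $\phi[0]$ takes $O(2^{m+cm/2})$ values. Hence some difference $\phi\neq0$ of two of them has $\phi[0]=0$. The numbers $\phi[j]$ are integers, and
$$|\phi[j+1]-\xi\phi[j]|\le2(s+1)2^{-cm/2}<1,\qquad j<J.$$
Thus $\phi[j]=0$ for all $j\le J$.

Let $\psi$ be a monic divisor of $\phi$ over $\mathbb C$ of least degree such that $\psi[j]=0$ for all $j\le J$. It is not constant, because $z_0\neq0$. Let $\beta$ be any root of $\psi$ and put $\chi=\psi/(T-\beta)$. Then $\chi[j]=\beta^j\chi[0]$ for $j\le J$, and $\chi[0]\neq0$ by minimality.

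The roots of $\phi$ and the integers $z_r$ have logarithmic Weil height $O(m)$. Since $s$ is fixed, so does $\beta^J=\chi[J]/\chi[0]$. Hence $\beta$ has height $O(m/J)=O(1)$ and degree at most $s$. By Northcott's theorem [15, Sec. 1.6], there are only finitely many such numbers. So $\psi$ belongs to a finite set of polynomials with algebraic coefficients, and this set does not depend on $m$.

Finally, $K|\psi(\xi)|=|K\psi(\xi)-\psi[0]|=O(2^{-cm})$. Letting $m\to\infty$ shows that one of these polynomials vanishes at $\xi$. ∎

*Remark 2.* We do not know whether the lower limit is a limit for every transcendental target with three or more letters.

### D. Fair Input Bits

For transcendental targets, the converse in Prop. 2 follows from $L_{\rm bit}\le L_{\rm hv}$. Let $P$ be algebraic, $M=2^m$, and $t=\tau m$ with $0<\tau<1$. We use the following special case of the Schmidt–Schlickewei Subspace Theorem [15, Sec. 7.2].

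> Let $S'$ consist of all embeddings and finitely many primes of $F$, and let $\kappa>0$. Put $\mathcal H(x_1,x_2)=\prod_v\max\{1,|x_1|_v,|x_2|_v\}$. The pairs in $F^2$ that are integral at all primes outside $S'$ and satisfy
> $$|x_1-x_2|\prod_{v\in S'\setminus\{\mathrm{id}\}}|x_1|_v\prod_{v\in S'}|x_2|_v\le\mathcal H(x_1,x_2)^{-\kappa}$$
> lie on finitely many lines through the origin.

Let $S'$ contain $S$ and the primes dividing $2\nu$. Fix $\epsilon>0$ and consider a good sequence with $n\ge(u+2\epsilon)m$. Take a full index $j\ge(u+\epsilon)m$ and put $(x_1,x_2)=(\alpha_j,K_j)$.

Since $K_j=2^mP(Y^j)$ has order zero outside $S'$, the last product on the left equals one. By Prop. 4 and (6), the left-hand side is $O((\eta K_j)^d)$, which is at most $2^{-\epsilon Hm/2}$ for large $m$. Moreover, $\mathcal H(\alpha_j,K_j)\le2^{O(m)}$. The theorem therefore confines $\alpha_j/K_j$ to a finite set that depends on neither $m$ nor the code.

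By (8), $\alpha_j/K_j=1+O(\eta)$, so the ratio equals one for large $m$. Prop. 4 then gives
$$\alpha_j=2^mP(Y^j)\quad\text{for all full }j\in[i_0,n].\tag{10}$$

At the last full index, (10), (3), and the integrality of $\nu\alpha_j$ yield
$$ng_{\mathfrak p}\le O(\rho)\quad(\mathfrak p\nmid2),\qquad nb\le m+O(\rho).\tag{11}$$
At the first full index in $[i_0,n]$, (10), (3), and (8) yield $umg_\sigma\le-\tau m+O(\rho)$ for $\sigma\neq\mathrm{id}$. So if such good sequences exist for infinitely many $m$, then (A)–(C) all hold. With Prop. 3, this proves the converse in statement 1.

For statement 2, fix $r>u$ and $\epsilon<(r-u)/2$. If $r>1/b$, then $\Pr[n\ge rm]\to0$ by (11). Otherwise, consider a good sequence with $n\ge rm$. By (10), $\operatorname{ord}_{\mathfrak p}P(Y^j)\ge-O(1)$ for all $\mathfrak p\in Z$ and all full $j\in[i_0,n]$. Every index in $[i_0,n]$ is within $m/\rho+1=o(\sqrt m)$ of such a $j$. Hence (5) gives
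$$\limsup_{m\to\infty}\Pr[n\ge rm]\le\Phi(u+\epsilon,r).$$
We let $\epsilon\to0$ and apply the reverse Fatou lemma to $\mathbb E[n]/m=\int_0^B\Pr[n\ge rm]\,dr$. This proves the upper bound in (4).

## IV. A Resolution Code with an Algebraic Scale

The code has two parameters, a real *scale* $\alpha>0$ and a *tolerance* $0\le\theta\le1/2$. Let $k_x$ now denote an integer nearest to $\alpha P(x)$. We call a word $x$ *roundable* if
$$|k_x-\alpha P(x)|\le\theta\,\alpha P(x).\tag{12}$$
Starting at the root, we split a node whenever its depth is less than $Bm$ and all its children are roundable. The leaves form the codebook $\mathcal X$. We set $M=\sum_{x\in\mathcal X}k_x$ and map $k_x$ inputs to $x$. If the root is not split, we take $M=1$.

Put $z=\alpha P(x)$. Each of the following conditions makes $x$ roundable.

- (R1) $\theta z\ge1$.
- (R2) $z$ is an algebraic integer in $F$, and $|\sigma z|\le\theta z/d$ for all $\sigma\ne\mathrm{id}$.

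Under (R2), the trace $\sum_\sigma\sigma z$ is an integer within $\theta z$ of $z$.

### A. Choice of the Scale

Let $\theta=2^{-t}$, assume $\Lambda>0$, and let $c$ be a large constant. For transcendental $P$, we take $\alpha=2^{m+c\rho}$. For algebraic $P$, we define
$$\begin{aligned}\log A_{\mathfrak p}&=-\max\{\Lambda_0g_{\mathfrak p},\Lambda g_{\mathfrak p}\}-c\rho,&&\mathfrak p\in S,\\ \log A_\sigma&=m-t-\max\{\Lambda_0g_\sigma,\Lambda g_\sigma\}-c\rho,&&\sigma\ne\mathrm{id},\end{aligned}$$
and $A_{\mathfrak p}=1$ for $\mathfrak p\notin S$. Then
$$\begin{aligned}-\sum_{v\in V}\log A_v&\overset{(a)}=\Lambda_0dH+(\Lambda-\Lambda_0)h-(d-1)(m-t)+c|V|\rho\\&\overset{(b)}=m+c|V|\rho,\end{aligned}$$
where (a) uses (2) and $\max\{\Lambda_0g,\Lambda g\}=\Lambda_0g+(\Lambda-\Lambda_0)g^+$, and (b) follows from the definition of $\Lambda$ in each of the cases $t\le m$ and $t>m$.

Minkowski's theorem for fractional ideals [16, Ch. I, §5] provides a constant $C=C(F,S)$ with the following property.

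> Suppose that positive numbers $A_v$ satisfy $A_{\bar\sigma}=A_\sigma$, $A_{\mathfrak p}=1$ for $\mathfrak p\notin S$, and $\prod_vA_v\ge C$. Then some nonzero $\alpha\in F$ has $|\alpha|_v\le A_v$ for all $v$.

We apply this with $A_{\rm id}=C/\prod_{v\in V}A_v$ and choose the sign of $\alpha$ to be positive. The product formula gives $\alpha\ge1/\prod_{v\in V}A_v$. For both kinds of target, we obtain
$$m+c\rho\le\log\alpha\le m+O(c\rho).\tag{13}$$

### B. Discussion of the Construction

- Rule (R1) alone produces a Tunstall tree, in which typical paths end near depth $\Lambda_0$. The scale is chosen so that (R2) takes over at that depth.
- For $P=(\frac13,\frac23)$, the scale has the form $3^{l}2^{-k}$ with $l\approx\Lambda$ and $k\approx2\Lambda_0/3$. A typical path has cancelled the denominator $2^k$ by the time (R1) fails. From there to depth $l$, no rounding is needed.
- An atypical path may end early. This costs little expected length and preserves the bound (12).

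## V. Achievability

**Proposition 6.** *For every target and all $t\ge2\log m$, we have $L_{\rm hv}(m,t)\ge\Lambda(m,t)-O(\rho)$.*

This completes the proof of Prop. 1. The claim is trivial for $\Lambda=0$, so we analyze the code of Sec. IV.

### A. Length

Let $Y$ be typical, let $0\le j<\Lambda$, and let $x$ be a child of $Y^j$. Note that $\Lambda\le m/H<Bm$. Put $z=\alpha P(x)$. The $O(\rho)$ terms below come from (3) and do not depend on $c$, which we take large enough.

If $j<\Lambda_0$, then $jH<m-t$, and (13) gives
$$\log z\ge m+c\rho-jH-O(\rho)\ge t.$$
So (R1) holds.

If $\Lambda_0\le j<\Lambda$, then $P$ is algebraic and $jg_v\le\max\{\Lambda_0g_v,\Lambda g_v\}$. For $\mathfrak p\in S$ and $\sigma\neq\mathrm{id}$, we get
$$\begin{aligned}\log|z|_{\mathfrak p}&\le\log A_{\mathfrak p}+jg_{\mathfrak p}+O(\rho)\le0,\\ \log\frac{|\sigma z|}z&\le\log A_\sigma-m+jg_\sigma+O(\rho)\le-t-\log d.\end{aligned}$$
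Since also $|z|_{\mathfrak p}\le1$ outside $S$, (R2) holds.

Thus $N\ge\Lambda$ for every typical $Y$, and
$$\mathbb E[N]\ge\Lambda-O(1).\tag{14}$$
In particular, the root is split, so every codeword is roundable.

### B. Informational Divergence

Summing (12) over $\mathcal X$ gives $|M-\alpha|\le\theta\alpha$. Hence $|Q(x)/P(x)-1|\le4\theta$ for every codeword, and
$$\mathbb D\overset{(a)}\le\log e\sum_{x\in\mathcal X}P(x)\Big(\frac{Q(x)}{P(x)}-1\Big)^2\le24\,\theta^2,\tag{15}$$
where (a) uses $\ln y\le y-1$. The same ratio bound gives
$$\mathbb E[\ell(X)]\ge(1-4\theta)\,\mathbb E[N].\tag{16}$$

### C. Input Size

By (13), $M\le2\alpha\le2^{m+c_1\rho}$ for some constant $c_1$. We run the construction with $m'=m-\lceil c_1\rho\rceil$ and $t'=t+3$ in place of $m$ and $t$. Then $M\le2^m$, and (15) gives $\mathbb D\le2^{-2t}$. The function $\Lambda$ is Lipschitz in $(m,t)$, so (14) and (16) give
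$$\mathbb E[\ell(X)]\ge\Lambda(m',t')-O(1)\ge\Lambda(m,t)-O(\rho).$$
If $\Lambda(m',t')=0$, the root alone satisfies these bounds. This proves Prop. 6. ∎

*Remark 3.* Let $P$ be rational and use the scale for $t=m$. Then $\Lambda_0=0$, and (R2) only asks that $z$ be an integer. The argument therefore also works with $\theta=0$. It gives zero divergence at expected length $m/h-O(\rho)$, which is optimal up to $O(\rho)$ by Prop. 1.

### D. Fair Input Bits

Let $t=\tau m$ with $0<\tau<1$. We take $\alpha=2^m$ and $\theta=2^{-t}m^{-2}$, and we reserve a small subtree to make the total exactly $2^m$.

Choose a word $w$ with $\mu/m\le P(w)\le1/m$. For large $m$, all children of its proper prefixes satisfy (R1), so $w$ is a node. At $w$ and below, we split a node only if all its children satisfy (R1). Elsewhere, the tree and the numbers $k_x$ are as in Sec. IV.

After the codewords outside this subtree have received their inputs, the number $k$ of remaining inputs satisfies $|k-2^mP(w)|\le\theta2^m$. We distribute them over the codewords $x$ in the subtree by rounding $kP(x)/P(w)$ up or down so that the sum is $k$. Now $M=2^m$, and (12) holds at all codewords with tolerance $\theta(1+m/\mu)$. By (15) and (16), $\mathbb D\le2^{-2t}$ for large $m$, and $\mathbb E[\ell(X)]\ge(1-o(1))\mathbb E[N]$.

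With probability $1-O(1/m)$, the sequence $Y$ is typical and does not start with $w$. Consider such a $Y$ and fix $0<u'<u$. By (3), the children of $Y^j$ satisfy (R1) for all $j\le u'm$. Hence $\liminf_m\mathbb E[N]/m\ge u$, which completes statement 1 of Prop. 2.

Under the assumptions of statement 2, choose $u'$ so close to $u$ that $u'g_\sigma<-\tau$ for all $\sigma\ne\mathrm{id}$. Fix $r\in(u,1/b)$. Let $u'm\le j\le rm$, let $x$ be a child of $Y^j$, and put $z=2^mP(x)$. For large $m$, (3) gives the following.

- We have $|\sigma z|\le\theta z/d$ for $\sigma\ne\mathrm{id}$, by the choice of $u'$.
- The number $z$ is integral at the primes dividing $2$, because $rb<1$.
- The number $z$ is integral at all other primes outside $Z$, by (A).

So (R2) holds whenever $\operatorname{ord}_{\mathfrak p}P(Y^j)\ge\max_a|\operatorname{ord}_{\mathfrak p}P(a)|$ for all $\mathfrak p\in Z$. By (5),
$$\liminf_{m\to\infty}\Pr[N\ge rm]\ge\Phi(u',r).$$
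We let $u'\to u$, integrate over $r$, and apply Fatou's lemma. This gives the lower bound in (4) and completes the proof of Prop. 2. ∎

## VI. Numerical Examples

The table evaluates Props. 1 and 2 for binary targets $(p,1-p)$. The slope is $E/(R-H)$ in (1). The last two columns are the limits at $\tau=0.7$.

| $p$ | $H$ | $h$ | slope | $L_{\rm hv}/m$ | $L_{\rm bit}/m$ |
|---|---|---|---|---|---|
| $1/e$ | 0.949 | $\infty$ | 2 | 0.316 | 0.316 |
| $0.211$ | 0.743 | $\log1000$ | 2.16 | 0.474 | 0.404 |
| $(2+\sqrt2)/4$ | 0.601 | $3$ | 2.50 | 0.733 | 0.667 |
| $1/4$ | 0.811 | $2$ | 3.36 | 0.720 | 0.500 |
| $(\sqrt5-1)/2$ | 0.959 | $2H$ | 4 | 0.677 | 0.313 |
| $1/3$ | 0.918 | $\log3$ | 4.75 | 0.768 | 0.327 |

The bounds in [1] and [3] give the slopes 1 and 2 in every row. The second row is the example used in [1].

For $p=(\sqrt5-1)/2$, both probabilities are algebraic units, so the entire gain comes from the second embedding. For $p=(2+\sqrt2)/4$, both probabilities have order $-3$ at the prime $\sqrt2$ and order zero elsewhere. This gives $b=3/2$ and $g_\sigma=2H-3$.

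For $p=1/3$, a well-chosen $M\le2^m$ yields more than twice as many symbols as $M=2^m$ at the same divergence. The two resolution rates of [1] have the same optimal value when the divergence only has to vanish. This example shows that they separate when it has to vanish exponentially.

The Brownian term in (4) occurs already for rational targets. For $P=(\frac38,\frac13,\frac14,\frac1{24})$, we have $Z=\{3\}$ and $H=h=b=7/4$. For every $\tau\in(0,1)$, we get $L_{\rm hv}/m\to4/7$, while the arcsine law gives
$$\frac{L_{\rm bit}}m\to u+\frac1\pi\int_u^{4/7}\arcsin\sqrt{u/r}\;dr,\qquad u=\tfrac47(1-\tau).$$
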